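# One LMI relaxation solves all concave programs of given degree on a polytope

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider the minimization of a concave polynomial over a polytope by Lasserre's LMI relaxations. We prove that, for every polytope and every $d$, a single relaxation is exact for all concave criteria of degree at most $d$. No nondegeneracy assumption is needed. The same holds for Handelman's linear programming relaxations, and the LMI result extends to polytopes with ellipsoidal holes and 0-1 variables. The proof gives no explicit order. The order of the LMI relaxation cannot be bounded in terms of $d$, the dimension and the number of facets alone.

## 1 Introduction

For the problem

$$\mathbb P:\qquad p^*=\min\{g_0(x)\mid x\in\mathbb K\},\qquad \mathbb K=\{x\in\mathbb R^n\mid g_k(x)\ge0,\ k=1,\dots,m\},$$

Lasserre [8] introduced LMI relaxations $\mathbb Q_1,\mathbb Q_2,\dots$ whose values converge to $p^*$ under an algebraic compactness condition. He tested them on five problems of Floudas and Pardalos, and each was solved exactly at a low order. Four of the five share a feature: the criterion is concave, and the convex hull of $\mathbb K$ is a polytope. This suggests a question. *Given a polytope, is there one relaxation that is exact for every concave criterion of a given degree?*

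A concave function attains its minimum at a vertex, but the relaxation is given only the facet inequalities. So the argument that bounds the order for 0-1 programs [9], which uses the equations of a finite set, does not apply.

The general theory does not answer the question either. Under a constraint qualification, the worst-case error of $\mathbb Q_i$ is of order $i^{-4}$ [1]. Finite convergence can fail for a quadratic criterion on a simplex, and it is NP-hard to decide [18]. It holds under the standard second order conditions, by Marshall [11] and Nie [12], but at an order that depends on the criterion. This dependence cannot be removed in general [15], even for convex problems [6]. Uniform orders are known for linear criteria under curvature assumptions on the constraints, and for families with boundedly many minimizers and uniform quadratic growth; see Helton and Nie [4] and Kriel and Schweighofer [7]. Concave criteria have no such uniform growth. They can be minimal on several faces at once, and nearly minimal on others at many different scales.

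We show that the answer is yes, for every polytope and every degree (Theorem 3.4). The polytope need not be simple, the concavity need not be strict, and it is required only on $\mathbb K$. The theorem also covers the linear programming relaxations built from products of the constraints [3], [17]. On the moment side, every feasible point of one fixed $\mathbb Q_i$ is dominated by a probability measure on the vertices (Proposition 3.5). For a nonconvex set whose convex hull is a polytope, uniform exactness for concave criteria is equivalent to finite convergence for linear ones (Theorem 3.6). This covers all four test problems.

By contrast, for a quartic that is *convex* on a triangle, every relaxation may be inexact. Section 4 gives this example and shows that the order must depend on the shape of the polytope.

Two ideas in the proof come from earlier work. Positivity relative to an ideal is due to Burgdorf, Scheiderer and Schweighofer [2], who treat, among other cases, a fixed polynomial vanishing on one face of a polytope. Working over a ring of bounded elements to obtain uniform degrees follows [7]. The new ingredient is a tree of faces that records the scales of a sequence of concave polynomials, together with compatible multipliers along this tree.

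## 2 Notation, Definitions and Preliminaries

The constraints $g_1,\dots,g_m$ have degree 1 or 2, and $\mathbb K\neq\emptyset$. Let $\mathcal M_i$ be the cone of polynomials

$$\sigma_0+\sum_{k=1}^m g_k\sigma_k,\qquad \deg\sigma_0\le 2i,\quad \deg\sigma_k\le 2i-2,\tag{1}$$

where the $\sigma_k$ are sums of squares, and let $\mathcal M=\bigcup_i\mathcal M_i$. For $\deg g_0\le 2i$, the relaxation $\mathbb Q_i$ minimizes $L(g_0)$ over the linear functionals $L$ on polynomials of degree at most $2i$ with $L(1)=1$ and $L\ge0$ on $\mathcal M_i$. Its dual $\mathbb Q_i^*$ maximizes $\gamma$ subject to $g_0-\gamma\in\mathcal M_i$. We call $\mathbb Q_i$ **exact** if $g_0-p^*\in\mathcal M_i$. In that case $\max\mathbb Q_i^*=\min\mathbb Q_i=p^*$.

When all the $g_k$ are affine, $\mathcal H_i$ denotes the cone generated by the products of at most $i$ constraints, repetitions and the empty product allowed. Replacing $\mathcal M_i$ by $\mathcal H_i$ gives the linear programming relaxations. By Farkas' lemma, every affine function that is nonnegative on $\mathbb K$ is then a nonnegative combination of $1,g_1,\dots,g_m$. Hence both cones depend only on $\mathbb K$, and not on its description by affine inequalities.

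The cone $\mathcal M$ is **Archimedean** if it contains $R-\|x\|^2$ for some $R$. This holds whenever the affine constraints define a bounded set, because

$$2R(R^2-x_j^2)=(R-x_j)(R+x_j)^2+(R+x_j)(R-x_j)^2.$$

We use two representation theorems.

- (Putinar [13]; Scherer and Hol [16] for matrices.) If $\mathcal M$ is Archimedean and the symmetric polynomial matrix $\Omega$ is positive definite on $\mathbb K$, then $\Omega=R_0'R_0+\sum_kg_kR_k'R_k$ for some polynomial matrices $R_k$.
- (Handelman [3].) If the $g_k$ are affine and $\mathbb K$ is a polytope with nonempty interior, then every polynomial strictly positive on $\mathbb K$ lies in some $\mathcal H_i$.

Let $\mathcal O$ be the ring of bounded real sequences, indexed by $\nu$, where two sequences are identified if they agree for large $\nu$. An element of $\mathcal O[x]$ is a sequence of polynomials of bounded degree with bounded coefficients. Real polynomials are regarded as constant sequences. Inequalities between sequences are meant for all large $\nu$, and $\varepsilon$ denotes a positive constant independent of $\nu$.

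We write $p\in\widehat{\mathcal M}$ if there is one $i$ such that $p_\nu\in\mathcal M_i$ for all large $\nu$, and we define $\widehat{\mathcal H}$ in the same way. A symmetric matrix $\Omega$ over $\mathcal O[x]$ is **positive** at a point, or on a set, if $\Omega\succeq\varepsilon I$ there for some $\varepsilon$.

**Proposition 2.1** *Let $\mathcal M$ be Archimedean.*

*(a) If $\Omega$ is positive on $\mathbb K$ and $b$ is a vector over $\mathcal O[x]$, then $b'\Omega b\in\widehat{\mathcal M}$. Under Handelman's hypotheses, every $u\in\mathcal O[x]$ that is positive on $\mathbb K$ lies in $\widehat{\mathcal H}$.*

*(b) For each $\xi\in\mathbb K$, let $\Omega^\xi$ be positive at $\xi$, all these matrices having the same size. Then there are finitely many points $\xi_j$ and polynomials $\chi_j\in\mathbb R[x]$, nonnegative on $\mathbb K$ and with $\sum_j\chi_j=1$, such that $\sum_j\chi_j\Omega^{\xi_j}$ is positive on $\mathbb K$.*

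**Proof:** (a) Among symmetric polynomial matrices of bounded degree, those that are positive definite on $\mathbb K$ form an open convex set. For large $\nu$, the $\Omega_\nu$ lie in a compact subset of it, hence in the convex hull of finitely many of its elements. Apply the representation theorems to these elements.

(b) The coefficients are bounded, so $\Omega^\xi$ is positive on a neighborhood of $\xi$. Cover $\mathbb K$ by finitely many such neighborhoods. A subordinate continuous partition of unity gives a positive sum, and so does every uniformly close family. Perturb the partition to be strictly positive, approximate all but one of its members by polynomials, and define the last by $\sum_j\chi_j=1$. ∎

## 3 A relaxation that is exact for all concave criteria

By the *tangent function* of a polynomial at a point we mean its Taylor polynomial of degree one. We begin with the zeros of a single concave polynomial.

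**Proposition 3.1** *Let $F$ be a polytope, and let $\pi\ne0$ be a polynomial on $\operatorname{aff}F$ that is concave and nonnegative on $F$. Its zero set in $F$ is a union of proper faces. If $G$ is a maximal one, then $\pi$ has the same tangent function $\ell^G$ at all points of $\operatorname{aff}G$. This function is zero on $G$ and strictly positive on $F\setminus G$. Distinct maximal zero faces have disjoint affine hulls.*

**Proof:** By concavity, a zero in the relative interior of a face forces $\pi$ to vanish on that face. At a point of $G$, the Hessian $H$ is negative semidefinite, and $u'Hu=0$ for $u$ parallel to $G$. Hence $Hu=0$. So $\nabla\pi$ is constant on $G$ and, being polynomial, on $\operatorname{aff}G$. This defines $\ell^G$.

On $F$ we have $\ell^G\ge\pi\ge0$. Thus $F\cap\{\ell^G=0\}$ is a zero face containing $G$, and it equals $G$ by maximality. If the affine hulls of two maximal zero faces meet, their tangent functions agree, so the faces agree. ∎

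The next result assembles local certificates into a global one. For $p\in\mathcal O[x]$ and $q=(q_1,\dots,q_m)\in\mathcal O[x]^m$, put

$$E(q)=p-\sum_kg_kq_k^2.$$

**Proposition 3.2** *Let $\mathcal M$ be Archimedean. For $F$ in a finite index set, let $\mathfrak a_F\subset\mathcal O[x]$ and $T_F\subset\mathbb R[x]$ be finitely generated ideals. Assume the following.*

*(i) $\sum_FT_F=\mathbb R[x]$, and $T_F\mathfrak a_F\subset\mathfrak a_G$ for all $F,G$.*

*(ii) There is $q$ such that $g_kq_k\in\mathfrak a_F$ and $E(q)\in\mathfrak a_F^2$ for all $k,F$.*

*(iii) For each $\xi\in\mathbb K$ there are an index $F$, an element $\tau\in T_F$ with $\tau(\xi)=1$, and $\tilde q\equiv q\pmod{\mathfrak a_F}$ such that $E(\tilde q)=a'\Theta a$, where the entries of $a$ generate $\mathfrak a_F$ and $\Theta$ is positive at $\xi$.*

*Then $p\in\widehat{\mathcal M}$.*

**Proof:** Let the entries of $b$ generate $\mathfrak a=\sum_FT_F\mathfrak a_F$. By (i), $\mathfrak a\subset\mathfrak a_F$ for every $F$. Also $\sum_FT_F^2=\mathbb R[x]$, which gives $\bigcap_F\mathfrak a_F^2=\mathfrak a^2$. By (ii) and the identity

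$$E(r)-E(q)=-\sum_kg_k(r_k+q_k)(r_k-q_k),\tag{2}$$

we have $E(r)\in\mathfrak a^2$ whenever $r\equiv q\pmod{\mathfrak a}$.

Fix $\xi$, take the data of (iii), and set $r^\xi=q+\tau(\tilde q-q)$. Then $r^\xi\equiv q\pmod{\mathfrak a}$, so $E(r^\xi)=b'\Omega_0b$ for some symmetric $\Omega_0$. Since $r^\xi-\tilde q=(1-\tau)(q-\tilde q)$, identity (2) with $\tilde q$ in place of $q$ gives

$$E(r^\xi)-E(\tilde q)\in(1-\tau)\mathfrak a_F^2.$$

Hence $E(r^\xi)=a'\Theta_1a$ with $\Theta_1(\xi)=\Theta(\xi)$. Write $b=Aa$ and $\tau a=Bb$ with matrices $A,B$ over $\mathcal O[x]$. Then $E(r^\xi)=b'\Omega^\xi b$, where

$$\Omega^\xi=\varepsilon\tau^2I+B'(\Theta_1-\varepsilon A'A)B+(1-\tau^2)\Omega_0.$$

For small $\varepsilon$ this matrix is positive at $\xi$.

Take $\xi_j,\chi_j$ from Proposition 2.1(b), and let $r=\sum_j\chi_jr^{\xi_j}$. Since $\sum_j\chi_j=1$,

$$E(r)=\sum_j\chi_jE(r^{\xi_j})+\sum_{j,k}\chi_jg_k\,(r_k^{\xi_j}-r_k)^2.$$

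Each difference $r_k^{\xi_j}-r_k$ lies in $\mathfrak a$, so it equals $\beta_{jk}'b$ for some vector $\beta_{jk}$. Therefore $E(r)=b'\Omega b$ with

$$\Omega=\sum_j\chi_j\Omega^{\xi_j}+\sum_{j,k}\chi_jg_k\,\beta_{jk}\beta_{jk}'.$$

This matrix is positive on $\mathbb K$. By Proposition 2.1(a), $E(r)\in\widehat{\mathcal M}$, and hence $p\in\widehat{\mathcal M}$. ∎

We now construct the ideals. Let the $g_k$ be affine and let $\mathbb K$ be a polytope with nonempty interior. Let $p=(p_\nu)$ be a sequence of polynomials of degree at most $d$ that are concave and nonnegative on $\mathbb K$, with $\max_{\mathbb K}p_\nu=1$. Then $p\in\mathcal O[x]$.

For a nonempty face $F$, let $S_F$ be the set of $k$ such that $g_k$ vanishes on $F$. Let $I_F$ be the ideal generated by these $g_k$, which is the ideal of $\operatorname{aff}F$. Define the **scale** of $F$ by

$$\delta_F=\big(\max_Fp\big)^{1/2}\in\mathcal O.$$

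After passing to a subsequence, we may assume that each face is of one of two kinds. Either $\delta_F=0$ for all $\nu$, or $\delta_F>0$ for all $\nu$ and $p/\delta_F^2$ converges on $\operatorname{aff}F$ to a polynomial $\pi_F$. In the second case, $\pi_F$ satisfies the hypotheses of Proposition 3.1.

Form a finite tree with root $\mathbb K$. The children of a node $F$ are the maximal zero faces of $\pi_F$, and a node with $\delta_F=0$ has no children. We count each node among its own ancestors. If $G$ is a child of $F$, then $\delta_G/\delta_F\to0$. By Proposition 3.1, incomparable nodes have disjoint affine hulls.

For a node $F$ with ancestors $\mathbb K=F_0\supset\dots\supset F_t=F$, define the following ideals of $\mathcal O[x]$ and $\mathbb R[x]$ respectively:

$$\mathfrak a_F=\delta_{F_0}I_{F_1}+\dots+\delta_{F_{t-1}}I_{F_t}+(\delta_F),\qquad T_F=\prod_{G\text{ not an ancestor of }F}I_G.\tag{3}$$

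The product runs over nodes. The ideals $\mathfrak a_F$ decrease along each branch. Moreover, if $G$ is a child of $D$ and an ancestor of $H$, then

$$I_G\,\mathfrak a_D\subset\mathfrak a_H.\tag{4}$$

These ideals satisfy condition (i) of Proposition 3.2. If $H$ is an ancestor of $F$, then $\mathfrak a_F\subset\mathfrak a_H$. Otherwise, let $G$ be the first ancestor of $H$ that is not an ancestor of $F$, and let $D$ be its parent. Then $T_F\mathfrak a_F\subset I_G\mathfrak a_D\subset\mathfrak a_H$.

Next, disjoint real affine subspaces have disjoint complexifications. So the nodes whose complex affine hulls contain a given $z\in\mathbb C^n$ are exactly the ancestors of one node $F(z)$, and $z$ is not a common zero of $T_{F(z)}$. The Nullstellensatz gives $\sum_FT_F=\mathbb R[x]$. Note also that, for $\xi\in\mathbb K$ and $F=F(\xi)$,

$$\xi\in F,\qquad\text{and either }\delta_F=0\text{ or }\pi_F(\xi)>0.\tag{5}$$

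At a minimizer, the sums of squares $\sigma_k$ in a certificate (1) take the values of Karush-Kuhn-Tucker multipliers [8, Proposition 3.3]. We go in the opposite direction: we attach scalar multipliers to every node, and then interpolate their square roots.

**Proposition 3.3** *There are $\lambda_k^F\in\mathcal O$, for all nodes $F$ and all $k$, with the following properties.*

*(a) $\lambda_k^F=0$ for $k\notin S_F$. For $k\in S_{F_j}\setminus S_{F_{j-1}}$, the ratio $\lambda_k^F/\delta_{F_{j-1}}^2$ has a finite positive limit.*

*(b) $p-\sum_k\lambda_k^Fg_k\in\mathfrak a_F^2$.*

*(c) If $G$ is a child of $F$, then $\sqrt{\lambda_k^G}-\sqrt{\lambda_k^F}\in\delta_F\mathcal O$.*

By (a), $\mathfrak a_F$ is generated by $a_0=\delta_F$ and $a_k=\sqrt{\lambda_k^F}\,g_k$ for $k\in S_F$. For these $k$ we have $\delta_F/\sqrt{\lambda_k^F}\to0$. Property (b) then reads

$$p=\sum_{k\in S_F}\lambda_k^Fg_k+a'\Theta a\tag{6}$$

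for some symmetric matrix $\Theta$ over $\mathcal O[x]$.

**Proof:** Let $\ell_\xi$ be the tangent function of $p$ at $\xi$. We first show that

$$p-\ell_\xi\in\mathfrak a_F^2\qquad\text{for every node }F\text{ and every }\xi\in F.\tag{7}$$

Choose affine coordinates $z_1,\dots,z_n$ centered at $\xi$ in which each $\operatorname{aff}F_j$ is a coordinate subspace. Let $j(r)$ be the largest $j$ such that the $z_r$-axis lies in $\operatorname{aff}F_j$, and put $w_r=\delta_{F_{j(r)}}$. Then $w_rz_r\in\mathfrak a_F$. By equivalence of norms on polynomials of degree at most $d$, we have $|\partial_r^2p|\le Cw_r^2$ on $F_{j(r)}$.

Write a monomial of degree at least two as $z_rz_sz^\beta$, where $j(r)\le j(s)$ and $z^\beta$ involves only coordinates of $\operatorname{aff}F_{j(s)}$. The Hessian of $p$ is negative semidefinite on $\mathbb K$, so

$$|\partial_r\partial_sp|\le|\partial_r^2p|^{1/2}|\partial_s^2p|^{1/2}\le Cw_rw_s\qquad\text{on }F_{j(s)}.$$

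Up to a fixed positive factor, the coefficient of this monomial in $p$ is the coefficient of $z^\beta$ in the restriction of $\partial_r\partial_sp$ to $\operatorname{aff}F_{j(s)}$. It is therefore $O(w_rw_s)$. This proves (7).

We construct the multipliers from the root down. At the root take $\lambda_k^{\mathbb K}=0$; there $\mathfrak a_{\mathbb K}=\mathcal O[x]$. Suppose that $\lambda^F$ has been constructed. Let $G$ be a child of $F$, and fix $\xi\in G$. Taking tangent functions at $\xi$ in (6) gives

$$\ell_\xi=\sum_{k\in S_F}\Big(\lambda_k^F+2\delta_F\sqrt{\lambda_k^F}\,\Theta_{0k}(\xi)\Big)g_k+\delta_F^2\rho,\tag{8}$$

where $\rho\in\mathcal O[x]$ is affine. On $\operatorname{aff}F$, we have $\rho=\ell_\xi/\delta_F^2$, which converges to the tangent function $\ell^G$ of $\pi_F$. The restriction of $\rho$ to $\operatorname{aff}G$ has coefficients $O(\delta_G^2/\delta_F^2)$.

By Proposition 3.1, the function $\ell^G-\varepsilon\sum_{k\in S_G\setminus S_F}g_k$ is nonnegative at the vertices of $F$ for small $\varepsilon$, and it vanishes on $G$. Apply Farkas' lemma on $\operatorname{aff}F$ and evaluate at a relative interior point of $G$. This gives

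$$\ell^G=\sum_{k\in S_G\setminus S_F}\mu_kg_k\quad\text{on }\operatorname{aff}F,\qquad\text{with all }\mu_k>0.$$

Choose a basis of the affine functions in three groups. The first consists of $g_k$ with $k\in S_F$ and spans the functions vanishing on $F$. The second consists of $g_k$ with $k\in S_G\setminus S_F$ and completes the first to a basis of the functions vanishing on $G$. The third completes the basis.

Expand $\rho-\sum_k\mu_kg_k$ in this basis. The coefficients in the first group are bounded. Those in the second are determined by the restriction to $\operatorname{aff}F$, so they tend to zero. Those in the third are determined by the restriction to $\operatorname{aff}G$, so they are $O(\delta_G^2/\delta_F^2)$. Thus (8) becomes

$$\ell_\xi\in\sum_{k\in S_G}\lambda_k^Gg_k+\delta_G^2\,\mathcal O[x],\qquad
\lambda_k^G=\begin{cases}\lambda_k^F+O\big(\delta_F\sqrt{\lambda_k^F}\big),&k\in S_F,\\[2pt] \delta_F^2\,(\mu_k+o(1)),&k\in S_G\setminus S_F.\end{cases}$$

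Set $\lambda_k^G=0$ for the other $k$. These formulas give (a) and (c), and (7) for the node $G$ gives (b). ∎

We can now prove the main result.

**Theorem 3.4** *Let the $g_k$ be affine, let $\mathbb K$ be a polytope, and let $d\ge1$. There is an integer $i_0=i_0(\mathbb K,d)$ such that every polynomial of degree at most $d$ that is concave and nonnegative on $\mathbb K$ belongs to both $\mathcal M_{i_0}$ and $\mathcal H_{i_0}$.*

*In particular, $\mathbb Q_{i_0}$ and the linear programming relaxation of order $i_0$ are exact for every criterion of degree at most $d$ that is concave on $\mathbb K$.*

**Proof:** We may assume that $\mathbb K$ has nonempty interior. Indeed, if an affine function $h$ vanishes on $\mathbb K$, then $\pm h\in\mathcal H_1$. Let $\deg f<d$. Then $hf\in\mathcal M_d$, because $4f=(f+1)^2-(f-1)^2$. Also $hf\in\mathcal H_d$, because $f$ is a difference of elements of $\mathcal H_{d-1}$. So certificates on $\operatorname{aff}\mathbb K$ extend to $\mathbb R^n$. The case of a single point is trivial.

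Suppose the theorem is false. Then there are polynomials $p_\nu\notin\mathcal M_\nu\cap\mathcal H_\nu$ of degree at most $d$, concave and nonnegative on $\mathbb K$. Normalize them and pass to a subsequence as above. We obtain a contradiction by showing that $p\in\widehat{\mathcal M}\cap\widehat{\mathcal H}$.

*Membership in $\widehat{\mathcal M}$.* We check conditions (ii) and (iii) of Proposition 3.2. The ideals $I_G$ and $I_H$ of incomparable nodes are comaximal. So, for each node $G\neq\mathbb K$, there is $\theta_G\in\mathbb R[x]$ with $\theta_G-1\in I_G$ and with $\theta_G\in I_H$ for all $H$ incomparable with $G$. Writing $G^-$ for the parent of $G$, set

$$q_k=\sum_{G\ne\mathbb K}\Big(\sqrt{\lambda_k^G}-\sqrt{\lambda_k^{G^-}}\Big)\theta_G.$$

By Proposition 3.3(c), the coefficient of $\theta_G$ lies in $\delta_{G^-}\mathcal O$. Fix a node $F$. There are three cases.

- If $G$ is an ancestor of $F$, then $\delta_{G^-}(\theta_G-1)\in\mathfrak a_F$.
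- If $G$ is a proper descendant of $F$, then $\delta_{G^-}\in(\delta_F)\subset\mathfrak a_F$.
- Otherwise, let $D$ be the last common ancestor of $F$ and $G$, and let $H$ be its child toward $F$. Then $\delta_{G^-}\theta_G\in\delta_DI_H\,\mathcal O[x]\subset\mathfrak a_F$.

So the sum telescopes, and $q_k\equiv\sqrt{\lambda_k^F}\pmod{\mathfrak a_F}$. It follows that $g_kq_k\in\mathfrak a_F$ and $g_kq_k^2-\lambda_k^Fg_k\in\mathfrak a_F^2$. With Proposition 3.3(b), this proves (ii).

For $\xi\in\mathbb K$, take $F=F(\xi)$ and $\tilde q_k=\sqrt{\lambda_k^F}\,(1-Ng_k)$, where $N$ is a constant. Then $\tilde q\equiv q\pmod{\mathfrak a_F}$, and (6) gives

$$E(\tilde q)=a'\Theta a+\sum_{k\in S_F}(2N-N^2g_k)\,a_k^2.$$

If $\delta_F=0$, omit the generator $a_0$. Otherwise, evaluating (6) at $\xi$ and using (5) gives

$$\Theta_{00}(\xi)=p(\xi)/\delta_F^2\longrightarrow\pi_F(\xi)>0.\tag{9}$$

At $\xi$, the matrix of $E(\tilde q)$ is the bounded matrix $\Theta(\xi)$ with $2N$ added to the diagonal entries indexed by $S_F$. It is therefore positive for large $N$. This proves (iii), so $p\in\widehat{\mathcal M}$.

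*Membership in $\widehat{\mathcal H}$.* Define $\mathfrak c_F$ as $\mathfrak a_F$ in (3), with every scale replaced by its square. As before, $T_F\mathfrak c_F\subset\mathfrak c_G$ for all $F,G$. The ideal $\mathfrak c_F$ is generated by the entries of the vector

$$c^F=\big(\delta_F^2,\ (\lambda_k^Fg_k)_{k\in S_F}\big),$$

with the first entry omitted if it is zero. For $k,l\in S_F$, ordered so that $\lambda_l^F/\lambda_k^F$ is bounded, we have

$$a_ka_l=(\lambda_k^Fg_k)\sqrt{\lambda_l^F/\lambda_k^F}\;g_l,\qquad a_0a_k=(\lambda_k^Fg_k)\,\delta_F/\sqrt{\lambda_k^F}.$$

Substituting in (6) gives $p=u'c^F$, where $u_0=\Theta_{00}$ and $u_k(\xi)\to1$ for $k\in S_F$ and $\xi\in F$. In particular $p\in\mathfrak c_F$ for all $F$. By (9), every entry of $u$ is positive at $\xi$ when $F=F(\xi)$.

Each $T_F$ is generated by finitely many products of constraints. Let the vector $h$ list the products of these generators with the entries of $c^F$, over all $F$. The entries of $h$ lie in $\widehat{\mathcal H}$ and in every $\mathfrak c_F$. Since $\sum_FT_F=\mathbb R[x]$, we can write $p=w'h$.

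Fix $\xi\in\mathbb K$ and let $F=F(\xi)$. Some positive multiple $\tau$ of one of the generators of $T_F$ satisfies $\tau(\xi)=1$. Write $h=Ac^F$, and let $e$ be the vector of ones. Then

$$p=\varepsilon\tau\,e'h+(u-\varepsilon A'e)'(\tau c^F)+(1-\tau)\,w'h.$$

The entries of $\tau c^F$ are positive multiples of entries of $h$. So, for small $\varepsilon$, we have $p=(v^\xi)'h$ with every entry of $v^\xi$ positive at $\xi$. Proposition 2.1(b), applied to the diagonal matrices $\operatorname{diag}v^\xi$, gives $p=v'h$ with every entry of $v$ positive on $\mathbb K$. These entries lie in $\widehat{\mathcal H}$ by Proposition 2.1(a). Since $\widehat{\mathcal H}$ is closed under sums and products, $p\in\widehat{\mathcal H}$.

For the last assertion of the theorem, apply the first to $g_0-p^*$. ∎

The theorem has an interpretation in terms of moments. The Edmundson-Madansky inequality [10] bounds the expectation of convex functions by their expectation under a measure on the vertices. It remains true for the feasible points of a fixed relaxation, although these need not come from measures.

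**Proposition 3.5** *In the setting of Theorem 3.4, let $L$ be feasible for $\mathbb Q_{i_0}$. There is a probability measure $\mu$ on the vertices of $\mathbb K$ such that $L(f)\le\int f\,d\mu$ for all $f$ of degree at most $d$ that are convex on $\mathbb K$. If $L$ is optimal for a concave criterion of degree at most $d$, then $\mu$ is supported on global minimizers, and $(L(x_1),\dots,L(x_n))$ is its mean.*

**Proof:** Theorem 3.4, applied to $\max_{\mathbb K}f-f$, gives $L(f)\le\max_vf(v)$, where $v$ runs over the vertices. Apply the minimax theorem to $\int f\,d\mu-L(f)$, with $f$ ranging over the polynomials of degree at most $d$ and norm at most one that are convex on $\mathbb K$. This gives $\mu$. For the last assertion, take $f=-g_0$ and $f=\pm x_j$. ∎

We turn to nonconvex feasible sets.

**Theorem 3.6** *Assume that $\operatorname{conv}\mathbb K$ is a polytope. The following are equivalent.*

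*(a) For every linear criterion, some $\mathbb Q_i$ is exact.*

*(b) For every $d$, one $\mathbb Q_i$ is exact for all criteria of degree at most $d$ that are concave on $\operatorname{conv}\mathbb K$.*

*The assumption and both conditions hold if the constraints consist of affine inequalities defining a polytope $P$, inequalities $g_k\ge0$ with $g_k$ a strictly convex quadratic, and equations $x_j^2=x_j$ for some of the variables, each written as two inequalities.*

**Proof:** Clearly (b) implies (a). Under (a), the finitely many affine inequalities describing $\operatorname{conv}\mathbb K$ lie in one $\mathcal M_i$. A concave criterion has the same minimum on $\mathbb K$ as on $\operatorname{conv}\mathbb K$. Substituting the certificates of these inequalities into those of Theorem 3.4 gives (b).

For the last assertion, assume first that there are no 0-1 variables. For $z\in\mathbb K$, let $P_z$ be the polytope obtained by replacing each constraint by its tangent function at $z$. By convexity, $z\in P_z\subset\mathbb K$. If $z$ is a vertex of $P_z$, then it is a nondegenerate solution of $n$ of the equations $g_k=0$. By Bézout's theorem there are finitely many such points. Every extreme point of $\operatorname{conv}\mathbb K$ is one of them, so $\operatorname{conv}\mathbb K$ is a polytope. (This fact is due to Hillestad and Jacobsen [5].)

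Let $\ell$ be affine and nonnegative on $\mathbb K$, and let $Z$ be its zero set in $\mathbb K$. We must show that $\ell\in\mathcal M$. By Farkas' lemma and Putinar's theorem, we may assume that $\ell$ is negative somewhere on $P$ and that $Z\ne\emptyset$.

Each $z\in Z$ is the only zero of $\ell$ in $P_z$. Indeed, at any other zero all the strictly convex constraints would be strictly positive. That point would be a local, hence global, minimizer of $\ell$ on $P$. So $z$ is a vertex of $P_z$, the active gradients at $z$ span $\mathbb R^n$, and $Z$ is finite. As in the proof of Proposition 3.3, Farkas' lemma gives $\nabla\ell=\sum_k\lambda_k^z\nabla g_k(z)$, with $\lambda_k^z>0$ for the active constraints and $\lambda_k^z=0$ for the others.

Apply Proposition 3.2 to the constant sequence $p=\ell$, with index set $Z\cup\{*\}$. Let $\mathfrak m_z$ be the ideal of the point $z$, and take

$$\mathfrak a_z=\mathfrak m_z\mathcal O[x],\quad T_z=\prod_{y\in Z\setminus\{z\}}\mathfrak m_y,\qquad\mathfrak a_*=\mathcal O[x],\quad T_*=\prod_{y\in Z}\mathfrak m_y.$$

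Condition (i) is clear, and (ii) holds for any polynomials with $q_k(z)=\sqrt{\lambda_k^z}$ on $Z$. For (iii) at $\xi\notin Z$, use the index $*$ and $\tilde q=0$. At $z\in Z$, use $\tilde q_k=\sqrt{\lambda_k^z}(1-Ng_k)$. The Hessian of $E(\tilde q)$ at $z$ is then

$$\sum_k\lambda_k^z\big(4N\,\nabla g_k(z)\nabla g_k(z)'-\nabla^2g_k\big),$$

which is positive definite for large $N$. Hence $\ell\in\mathcal M$.

Finally, let $J$ index the 0-1 variables. The set $\mathbb K$ is a finite union of slices $x_J=v$, each empty or of the type just treated. So $\operatorname{conv}\mathbb K$ is a polytope, and $\ell\in\mathcal M+(x_j-v_j:j\in J)$ for every $v\in\{0,1\}^J$. For an empty slice this follows from Putinar's theorem, which holds also for an empty feasible set. Let $e_v$ be the multilinear indicator of $v$. The ideal generated by the $x_j^2-x_j$ is contained in $\mathcal M$. Modulo this ideal, $\sum_ve_v^2=1$ and $e_v^2(x_j-v_j)=0$. Multiplying the certificate of each slice by $e_v^2$ and adding gives $\ell\in\mathcal M$. ∎

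## 4 Examples

### 4.1 The test problems

Problems 4.2.1 and 4.2.2 of [8] minimize a concave quadratic over a polytope. In Problem 4.2.4, the two quadratic constraints hold at every vertex of the polytope defined by the linear ones, so that polytope is $\operatorname{conv}\mathbb K$. In Problem 4.2.5 the matrix $B$ is invertible, so $\mathbb K$ is a polytope with an ellipsoidal hole. On each of these four feasible sets, one relaxation is therefore exact for all concave quadratic criteria.

### 4.2 Simplices and trapezoids

Let $\mathbb K$ be a simplex with vertices $v$ and barycentric coordinates $\beta_v$. If $p$ is a quadratic with Hessian $-2A\preceq0$, then

$$p(x)=\sum_v\beta_v(x)\big[p(v)+(x-v)'A(x-v)\big].$$

So $\mathbb Q_2$ is exact for all concave quadratics on a simplex, in every dimension.

Cutting a small corner off a triangle makes the order arbitrarily large. For $0<\varepsilon\le1/2$, let

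$$\mathbb K=\{x\ge0,\ y\ge0,\ \varepsilon\le x+y\le1\},\qquad g_0=(1+\varepsilon)(x+y)-\varepsilon-x^2-y^2.$$

Since $g_0=(x+y-\varepsilon)(1-x-y)+2xy$, we have $p^*=0$, attained at all four vertices. We claim that

$$\mathbb Q_i\text{ exact}\quad\Longrightarrow\quad i\ge\varepsilon^{-1/4}/14.$$

Let $\sigma$ be the multiplier of $x$ in a certificate (1) for $g_0$. Comparing gradients at $(0,\varepsilon)$ gives $\sigma(0,\varepsilon)=2\varepsilon$. At $(\varepsilon,0)$, both $\sigma$ and its gradient vanish. On the parallelogram

$$\{(\varepsilon,0)+s(1,0)+t(1,1):0\le s,t\le1/6\}\subset\mathbb K\cap\{x\ge y\}$$

we have $0\le\sigma\le g_0/x\le3$. By Markov's inequality in $s$ and $t$, differentiation in the direction $(-1,1)$ increases the supremum norm on this parallelogram by a factor of at most $144i^2$. Put $\eta=144i^2\varepsilon$. Taylor's formula at $(\varepsilon,0)$ gives

$$2\varepsilon\le3\sum_{j\ge2}\eta^j/j!.$$

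Hence $\eta\ge1$ or $3\eta^2\ge2\varepsilon$, and either inequality implies the claim.

### 4.3 The assumptions are needed

**4.3.1 Concavity.** On the triangle $\{|y|\le x\le1\}$, the forms $x^2-y^2$ and $24x^4+12x^2y^2-y^4$ have minimum zero. The second is convex there, since its Hessian has nonnegative trace and determinant at least $1440x^4$.

In a certificate (1), the lowest homogeneous part of each term is nonnegative on the cone $|y|\le x$, so these parts cannot cancel. The terms containing $x\pm y$ have lowest parts of odd degree. Hence a form of even degree in $\mathcal M$ is a sum of squares. Both forms are negative at $(0,1)$, so no relaxation is exact for either.

**4.3.2 Polyhedrality.** Let $\mathbb K=\{1-\|x\|^2\ge0\}\subset\mathbb R^3$. If $f$ is a nonnegative sextic form, then $f+\Lambda(1-\|x\|^2)$ is concave and nonnegative on $\mathbb K$ for large $\Lambda$. Suppose that one $\mathcal M_i$, with $i\ge3$, contained all these polynomials. Restricting to the sphere, separating even and odd parts, and homogenizing would show that $\|x\|^{2i-6}f$ is a sum of squares for every such $f$. Reznick [14] proved that no nonzero form multiplies every nonnegative ternary sextic into a sum of squares. So there is no uniform order on the ball for $d=6$.

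**4.3.3 Strict convexity of the holes.** Minimize $t$ subject to

$$x^2+x\ge0,\quad y^2+y\ge0,\quad x+y\ge-3/2,\quad t\ge x,\quad t\ge y,\quad t\le1.$$

The feasible set is a finite union of polytopes. The variables $x$ and $y$ cannot both be negative, so $p^*=0$. Suppose that $t$ has a certificate (1), and let $\sigma$ be the multiplier of $t-x$.

On the optimal segment $t=x=0$, $-3/2<y<-1$, differentiating in $t$ gives $\sigma=1$. On the optimal segment $t=y=0$, $-3/2<x<-1$, the constraint $t-x$ is inactive, so $\sigma=0$. Both identities extend to the lines containing the segments, and these lines meet at the origin. Hence no relaxation is exact.

## 5 Conclusion

On a fixed polytope, concave criteria of bounded degree share a property of 0-1 programs: one LMI relaxation solves them all, and so does one linear programming relaxation. The LMI result persists with ellipsoidal holes and 0-1 variables. The reason is that concavity organizes the nearly optimal faces into a tree, along which the multipliers can be interpolated.

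Our argument is by contradiction and gives no formula for $i_0(\mathbb K,d)$. For rational data the least such order is computable, since the conclusion of Theorem 3.4 for a given order is a first order sentence over the reals. An explicit bound remains open. By Section 4.2, any such bound for the LMI relaxations must involve the geometry of the polytope.
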